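# How Adaptive Can Rollout Horizons Be? Tight Stability Boundaries for Linear Critics in Model-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Model-Based Policy Optimization (CMBPO) ends each model rollout when an uncertainty budget is spent, and its ablations associate this adaptive horizon with more stable value learning. We determine how far that observation can be turned into a guarantee. We consider a fixed policy, an exact model, stationary on-policy start states, and a linear critic that is refitted in expectation, with equal weights, on all rollout states. Every fixed horizon is then stable. Let the horizons range over $[h,h+\Delta]$ and let $H=1/(1-\gamma)\ge2$. We prove that the largest spread $\Delta$ for which some convex mixture of $n$-step returns is always stable equals
$$\frac{h\,\min\{1,h/H\}}{\log^2\big(2+\min\{H,h^2/H\}\big)}$$
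up to absolute constants and rounding. The counterexamples use CMBPO's budget rule and a single feature, and they defeat all mixtures at once. For the $\lambda$-returns used by CMBPO we find the exact threshold as $h\to\infty$. For large $H$, the best $\lambda$ tolerates a relative spread $\Delta/h\sim2H^{-1/3}$, whereas a dyadic mixture attains the optimal order $1/\log^2H$. Finally, changing how start states are drawn, charged and weighted removes the limit.

## I. INTRODUCTION

Constrained policy search decides whether an update is safe by consulting a learned cost critic. In model-based methods, this critic is trained on short synthetic rollouts and must bootstrap wherever a rollout ends. The rule that ends rollouts therefore affects whether the critic converges.

Zanger, Daaboul and Zöllner [1] end a rollout once its cumulative ensemble disagreement reaches a budget. They describe a dilemma of static horizons: long rollouts accumulate model error, and short ones invite instability through bootstrapping. In their ablations, scheduled horizons often damaged the value estimates, and the budget rule performed better. Their performance boundary assumes exact model advantages, so it does not cover this effect.

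This work asks whether a stability guarantee can be added, possibly after improving the return estimator. We study linear critics with an exact model, stationary start states and equally weighted rollout states, so that the horizon rule is the only source of instability. Our contributions are 1.) counterexamples and a matching guarantee that determine, for every minimal horizon and every $\gamma\ge1/2$, how much adaptivity the best convex mixture of $n$-step returns tolerates, 2.) the exact long-horizon threshold for $\lambda$-returns, including the effect of mixing in real samples, and 3.) a modified rollout scheme that is stable at any spread, for positive state-dependent uncertainties.

## II. RELATED WORK

Branched rollouts from real states are due to Janner et al. [2]. Besides [1], uncertainty is used to limit them by Frauenknecht et al. [3] and to weight multi-step targets by Abbas et al. [4]. Van Hasselt et al. [5] show that temporal-difference (TD) updates on transitions from an imperfect model can diverge. Sims et al. [6] trace failures of offline model-based methods to states reached only at the last rollout step. In our examples the model is exact and every state is trained on.

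Tsitsiklis and Van Roy [7] prove that on-policy linear TD($\lambda$) converges for constant $\lambda$. The closest earlier result to ours is Yu's two-state cycle, reported in [8], on which TD with a state-dependent $\lambda$ diverges. Our periodic construction builds on that cycle. Yu's example concerns one weighting scheme with returns of one or two steps. It leaves open how much state dependence is tolerable, and whether longer rollouts or better returns help. Han et al. [9] recently reported experiments suggesting that trajectory-dependent truncation may destabilize learned critics. To our knowledge, no matching thresholds were known.

Daley et al. [10] show that the convex mixtures of $n$-step returns are exactly the normalized returns whose TD-error weights are nonnegative and nonincreasing. We optimize over this class. Non-geometric mixtures appear earlier in [11], for variance reduction. The weighting in Section IV-B is adapted from emphatic TD [12]. Our proofs also use two classical devices: Rademacher–Menshov chaining, and the logarithmic cutoff functions of potential theory.

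## III. PRELIMINARIES

A fixed policy induces a finite Markov chain with a stationary distribution $d$ of full support. A rollout starts at $s_0\sim d$, follows this chain, and collects bounded costs or rewards $c_t$. We take $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$.

A *horizon rule* is a possibly randomized stopping time $\tau$, the number of transitions in the rollout. It has *range* $(h,\Delta)$, for integers $h\ge1$ and $\Delta\ge0$, if $h\le\tau\le h+\Delta$. For an uncertainty $D(s)\ge0$ and a budget $d_H$, the *budget rule* of [1] is
$$\tau=\max\Big\{n:\sum_{t<n}D(s_t)\le d_H\Big\}.\tag{1}$$

An *estimator* is a probability distribution $\omega$ on $\{1,2,\dots,\infty\}$. Given a critic $V$, its target at time $t<\tau$ is
$$\sum_n\omega_n\Big[\sum_{l<m_t}\gamma^lc_{t+l}+\gamma^{m_t}V(s_{t+m_t})\Big],\qquad m_t=\min\{n,\tau-t\}.\tag{2}$$
CMBPO uses generalized advantage estimation (GAE) [13], whose $\lambda$-return has $\omega_n=(1-\lambda)\lambda^{n-1}$, or $\omega_\infty=1$ if $\lambda=1$.

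The critic is $V_\theta=\theta^\top\phi$ with linearly independent features. One *refit* freezes the targets and minimizes $\mathbb E\sum_{t<\tau}(V_\theta(s_t)-\text{target}_t)^2$. This is an affine map of the parameters. We call an estimator *stable* for a chain and a rule if the linear part of this map has spectral radius below one for every choice of features. With a fixed horizon, every estimator is stable (Appendix A).

## IV. CRITIC STABILITY UNDER ADAPTIVE ROLLOUT HORIZONS

### A. Stability Boundaries

Define
$$\bar H=\min\Big\{H,\frac{h^2}H\Big\},\qquad\Lambda=\max\{1,\lfloor\log_2\bar H\rfloor\},\qquad T=\frac{h\min\{1,h/H\}}{\Lambda^2}.$$
The *dyadic estimator* puts weight proportional to $2^{-j}$ on the $2^j$-step return, for $0\le j<\Lambda$.

**Boundary 1.** *In the setting of Section III, there is an absolute constant $C$ such that the following hold for all $h$ and $\gamma$.*

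*(i) If $\Delta\le T/32$, the dyadic estimator is stable for every chain and every horizon rule of range $(h,\Delta)$.*

*(ii) If $\Delta\ge\max\{2,CT\}$, there are a deterministic cycle, a budget rule of range $(h,\Delta)$ and a single feature such that, for every estimator, the refits diverge from all initial parameters but one. For even $h$, it suffices that $\Delta\ge\max\{1,CT\}$.*

*Proof.* See Appendix A.

*a) Implications of Boundary 1:* Let $\Delta^*$ be the largest spread for which some estimator is always stable. Then $1+\Delta^*=\Theta(1+T)$, which gives three regimes.

1. For $h$ below a constant multiple of $\sqrt H$, three consecutive horizon values can already cause divergence. Two suffice if $h$ is even.
2. For $h$ between $\sqrt H$ and $H$, the tolerable spread is $h^2/H$, divided by a squared logarithm.
3. For $h\ge H$, the tolerable relative spread stays at order $1/\log^2H$, however long the rollouts are.

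The third regime may be surprising, since a long rollout heavily discounts its bootstrap term. That discount protects only its early states. A budget rule can end many rollouts at the same uncertain state, and all their late states then bootstrap from one value that has comparatively little weight in the regression.

Boundary 1 is a worst-case statement, so a particular rule of larger spread may be stable. The counterexamples do not depend on a faulty uncertainty estimate. They persist when $D$ is the true divergence $D_{KL}(P\|P_m)$ of an arbitrarily accurate model (Appendix A-4).

We next specialize to $\lambda$-returns and include the sample mixing of [1]. With a real-data fraction $\alpha\in[0,1)$, the loss has two parts. The rollout loss receives weight $(1-\alpha)/\mathbb E\tau$. The expected squared error at a stationary state, against its untruncated $\lambda$-return, receives weight $\alpha$. Let $\Delta_{\lambda,\alpha}(h)$ be the supremum of the spreads for which this refit is stable for every chain and every rule.

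**Boundary 2.** *Fix $\gamma$, $\lambda\in[0,1]$ and $\alpha\in[0,1)$, and put $q=\gamma\lambda$. Let $K_\lambda>1$ be the solution of*
$$\gamma\sqrt K+\frac q{\sqrt K}=1+\gamma q+\sqrt{(1-\gamma^2)(1-q^2)}.\tag{3}$$
*Then*
$$\lim_{h\to\infty}\frac{\Delta_{\lambda,\alpha}(h)}h=\frac{K_\lambda-1}{1-\alpha},$$
*and the limit is the same if only budget rules are allowed. Moreover, $\max_\lambda K_\lambda=r^2$, where $r>1/\gamma$ solves $(\gamma r-1)^2(1-r^{-2})=1-\gamma^2$. The maximum is attained at $\lambda=1/(\gamma r)$, and*
$$\max_\lambda K_\lambda-1\sim2H^{-1/3}\qquad(H\to\infty).$$

*Proof.* See Appendix B.

*b) Implications of Boundary 2:* For long horizons and large $H$, no tuning of $\lambda$ approaches the tolerance of the dyadic estimator. A fixed fraction of real samples gains only the factor $1/(1-\alpha)$.

### B. Practical Algorithm

By Boundary 1, changing the estimator cannot make budget rules stable in general. The sampling scheme can. Suppose that $0<D(s)\le d_H$ for all $s$, let $\bar D=\mathbb E_dD$, and make three changes:

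1. Draw $s_0$ with probability $d(s)D(s)/\bar D$.
2. In (1), charge the first step only $UD(s_0)$, where $U$ is independent and uniform on $[0,1]$.
3. Give the squared error at time $0$ the weight $1/(1-\gamma\lambda)$.

**Proposition 3.** *With an exact model and these changes, the $\lambda$-return is stable for every chain and every $\lambda\in[0,1]$. The mean horizon is $d_H/\bar D$. The accumulated uncertainty $\sum_{t<\tau}D(s_t)$ has mean $d_H$ and never exceeds $d_H+\max_sD(s)$.*

*Proof.* See Appendix C.

The first two changes make rollouts start at each state as often as they end there. The third balances the bootstrap weight that arrives at the end.

## V. EVALUATION AT CMBPO'S HYPERPARAMETERS

Divergence occurs at practical parameter values. Take the cycle $j\mapsto j+1$ on $\mathbb Z_3$, with $D=(1,0,0)$, $d_H=1$ and the single feature $x=(1,0.8,0.8)$. The horizons are 3, 4 and 5, and every rollout ends at state 0.

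The target $j$ steps before the end has $\theta$-coefficient $z_j$, where
$$z_1=\gamma,\qquad z_{j+1}=\gamma[(1-\lambda)x(-j)+\lambda z_j].$$
The positions $j=1,\dots,5$ occur in $w=(3,3,3,2,1)$ of the three rollouts. For $\alpha=0$, each refit therefore multiplies the distance to the fixed point by $\sum_jw_jx(-j)z_j\big/\sum_jw_jx(-j)^2$. The table gives this multiplier and the threshold (3) for the settings in [1].

| Critic | $\gamma$ | $\lambda$ | Multiplier on the 3-cycle | $K_\lambda$ |
|---|---|---|---|---|
| Reward | 0.99 | 0.95 | 1.121 | 1.49 |
| Cost | 0.97 | 0.5 | 1.010 | 1.88 |

Both critics diverge on this cycle, although both converge under every fixed horizon. Even with very long rollouts, they can diverge at $\alpha=0$ once the ratio of the longest to the shortest horizon exceeds $K_\lambda$.

## VI. CONCLUSION

For linear critics with stationary start states and equal weights, adaptive horizons can create instability that fixed horizons do not have. We determined the tolerable spread up to constants over all convex mixtures of $n$-step returns, and exactly for $\lambda$-returns in the long-horizon limit.

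These results do not contradict the experiments of [1], where the budget also limits model error and the critics are neural networks. They show that a general stability guarantee needs further assumptions or a different sampling scheme. We have not optimized the constant $C$, and the scheme of Section IV-B remains to be tested with learned models.

## APPENDIX A: PROOF OF BOUNDARY 1

### 1) Preliminaries

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a function $x$ on states, write $x_t=x(s_t)$, $\delta_t=x_t-\gamma x_{t+1}$ and $X^2=\mathbb Ex_0^2$. Define
$$S_n=\sum_{t<\tau}x_t(x_t-\gamma^{m_t}x_{t+m_t})=\sum_{k<\tau}\delta_k\sum_{l=0}^{\min\{k,n-1\}}\gamma^lx_{k-l},\tag{4}$$
where the second form follows by telescoping. Put $\mathcal Q_n(x)=\mathbb ES_n$ and $\mathcal Q=\sum_n\omega_n\mathcal Q_n$. Since $\tau$ is bounded, $n=\infty$ behaves like a large finite $n$.

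We will use the following counting fact, with $n'=\min\{n,\tau\}$.

($*$) As $t$ runs through $0,\dots,\tau-1$, the index $t+m_t$ takes each value $n',\dots,\tau-1$ once and the value $\tau$ exactly $n'$ times.

**Lemma 1.** *An estimator is stable if and only if $\mathcal Q(x)>0$ for all $x\ne0$. If $\mathcal Q(x)<0$, the refits with the single feature $x$ diverge from all initial parameters but one.*

*Proof.* Define the bilinear forms
$$\mathsf N(x,y)=\mathbb E\sum_{t<\tau}x_ty_t,\qquad\mathsf M(x,y)=\sum_n\omega_n\mathbb E\sum_{t<\tau}\gamma^{m_t}x_ty_{t+m_t},$$
so that $\mathcal Q(x)=\mathsf N(x,x)-\mathsf M(x,x)$. Let $\zeta$ be an eigenvalue of the linear part of the refit, with complex eigenvector $\theta$, and let $x=\theta^\top\phi$. The normal equations give $\zeta\,\mathsf N(\bar x,x)=\mathsf M(\bar x,x)$. As $\mathsf M$ has nonnegative coefficients, $|\zeta|\,\mathsf N(|x|,|x|)\le\mathsf M(|x|,|x|)$. Thus $\mathcal Q(|x|)>0$ implies $|\zeta|<1$. Conversely, with the single feature $x$, the refit has slope $1-\mathcal Q(x)/\mathsf N(x,x)$. ∎

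The same proof applies to the weighted losses of Boundary 2 and Proposition 3.

With $\nu_n=\mathbb E(x_n-x_0)^2$, stationarity gives
$$\mathcal E_n:=\mathbb E\,x_0(x_0-\gamma^nx_n)=(1-\gamma^n)X^2+\tfrac12\gamma^n\nu_n.\tag{5}$$
For the fixed horizon $h$ and $x\neq0$, we have $\mathcal Q_n=\sum_{t<h}\mathcal E_{\min\{n,h-t\}}>0$. Hence every estimator is stable when $\Delta=0$.

The counterexamples use a logarithmic profile. For an integer $R\ge1$, let
$$\ell=\log(1+R),\qquad u(j)=\Big(1-\frac{\log(1+|j|)}\ell\Big)_+,\qquad g=u^2,\qquad G_n=\sum_{j=1}^ng(j).$$
Here $j$ lies in $\mathbb Z$, or on a cycle with $|j|$ the distance to 0. For finitely supported $x$ on $\mathbb Z$, let $F_n(x)=\sum_jx(j)\big(x(j)-\gamma^nx(j+n)\big)$.

**Lemma 2.** *(a) On $\mathbb Z$ or a cycle, $\sum_j(u(j)-u(j+n))^2\le14n/\ell^2$.*

*(b) There is an absolute $C_1$ such that, if $3\le R\le H$, then $F_n(g)\le C_1G_n/\ell^2$ for all $n\ge1$.*

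*Proof.* (a) Let $i=\min\{|j|,|j+n|\}$ and $\psi_i=\log(1+\frac n{1+i})$. Then $|u(j)-u(j+n)|\le\psi_i/\ell$, and each $i$ arises from at most four $j$. Also
$$\sum_{i\ge0}\psi_i^k\le n\int_0^\infty\log^k(1+1/t)\,dt.$$
The integral equals $\pi^2/3$ for $k=2$, which proves (a). It is finite for $k=4$.

(b) We have $g(j)\ge(\log2)^2/\ell^2$ for $1\le j\le(R-1)/2$, and $g$ is nonincreasing in $|j|$. Hence
$$G_n\gtrsim n\big(g(n)+\ell^{-2}\big)\qquad(n\le R).\tag{6}$$
Moreover, $\|g\|_2^2\le2\ell^{-4}\sum_{i=1}^R\log^4\frac{1+R}i\lesssim R/\ell^4$. For $n\ge R$, this gives $F_n(g)\le\|g\|_2^2\lesssim G_R/\ell^2=G_n/\ell^2$.

For $n\le R$, write
$$F_n(g)=(1-\gamma^n)\|g\|_2^2+\tfrac12\gamma^n\sum_j(g(j)-g(j+n))^2.\tag{7}$$
The first term is $\lesssim(n/H)R/\ell^4\le n/\ell^4$. For the second, use $|g(j)-g(j+n)|\le2u(i)\psi_i/\ell$ and $u(i)\le u(n)+\psi_i/\ell$. The sum in (7) is then at most
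$$\frac{32}{\ell^2}\sum_{i\ge0}\Big(g(n)\psi_i^2+\frac{\psi_i^4}{\ell^2}\Big)\lesssim\frac{n(g(n)+\ell^{-2})}{\ell^2}.$$
Now apply (6). ∎

### 2) Proof of part (i)

Assume $1\le\Delta\le T/32$ and $x\ne0$. If $h\le H$, then $\bar H=\Lambda^2T\ge32\Delta$. Otherwise $\bar H=H\ge2$. In both cases
$$\bar H/2<2^\Lambda\le\bar H\le\min\{h,H\},\qquad\lfloor\Delta/2^\Lambda\rfloor\le2\Delta/H,\tag{8}$$
where the floor is zero in the first case.

Fix $n=2^j$ with $j<\Lambda$, so that $n\le\min\{h,H\}/2$. Apply $2a(a-b)=(a-b)^2+a^2-b^2$ to each term of (4), use ($*$), and discard nonnegative terms:
$$2S_n\ge\sum_{t<h-n}(x_t-\gamma^nx_{t+n})^2+\sum_{t<n}x_t^2+(1-\gamma^{2n})\sum_{n\le t<h}x_t^2-nx_\tau^2.$$
With $Z=\mathbb Ex_\tau^2-X^2$, taking expectations gives $\mathcal Q_n\ge(h-n)\mathcal E_n-nZ/2$. Since $n\le H/2$, we have $\gamma^n\ge1/2$ and $1-\gamma^n\ge n/(2H)$. Put $W=\sum_{j<\Lambda}2^{-j}\nu_{2^j}$. Then (5) yields
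$$8\sum_{j<\Lambda}2^{-j}\mathcal Q_{2^j}\ge\frac{2h\Lambda}HX^2+hW-4\Lambda Z.\tag{9}$$

We bound $Z$ by chaining. Let $\tau_j=h+2^j\lfloor(\tau-h)/2^j\rfloor$, so that $\tau_0=\tau$. The difference $x_{\tau_j}-x_{\tau_{j+1}}$ is either zero or one of the increments $x_{h+i2^j}-x_{h+(i-1)2^j}$ with $1\le i\le\Delta/2^j$. Its second moment is therefore at most $\Delta2^{-j}\nu_{2^j}$. Likewise, $\tau_\Lambda$ takes at most $1+\lfloor\Delta/2^\Lambda\rfloor$ values. By (8) and the Minkowski and Cauchy–Schwarz inequalities,
$$(\mathbb Ex_\tau^2)^{1/2}\le X\sqrt{1+2\Delta/H}+\sqrt{\Lambda\Delta W}.$$

Let $\varepsilon=\frac14\min\{1,h/H\}$. From $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$ we get $Z\le(\varepsilon+4\Delta/H)X^2+2\Lambda\Delta W/\varepsilon$. Hence
$$4\Lambda Z\le\frac{\Lambda(h+16\Delta)}HX^2+\frac{32\Delta}T\,hW.$$
Since $32\Delta\le T\le h$, the right side of (9) is at least $h\Lambda X^2/(2H)>0$. Lemma 1 concludes the proof. ∎

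### 3) Proof of part (ii)

By Lemma 1, it suffices to find one $x$ with $\mathcal Q_n(x)<0$ for all $n$. Both constructions use the cycle $j\mapsto j+1$ on $\mathbb Z_L$, with $d$ uniform. Set $c_0=10^{-5}$.

**Case $h\le c_0H$: a short cycle.** Let $L=\min\{\lfloor\Delta/2\rfloor,h\}+1$, or $L=2$ if $\Delta=1$ and $h$ is even. Let $D$ be the indicator of state 0, and let $d_H=b:=\lceil h/L\rceil$.

The rollout from $-i$, for $0\le i<L$, has $\tau=bL+i$ and ends at 0. Thus the rule has range $(h,\Delta)$, and
$$\tau\le3h,\qquad\tau\le(b+1)L\le4h.$$

Take $R=\max\{1,\lfloor(L+3)/6\rfloor\}$, so that $\ell\gtrsim\log L$. The mean $\bar u$ of $u$ over the cycle is $1/2$ if $L=2$ and at most $1/3$ otherwise. Hence $(2-1/L)\bar u\le3/4$. Each $s_t$ is uniform, so
$$\mathbb E\sum_{t<n'}u(s_t)\le\min\{n,bL+L-1\}\,\bar u\le\tfrac34\min\{n,bL\}\le\tfrac34\mathbb En'.\tag{10}$$

Let $x=\beta+u$, where $\beta=H/(96h)\ge6$. Split each term of (4) as
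$$(1-\gamma^{m_t})x_tx_{t+m_t}+\tfrac12(x_t-x_{t+m_t})^2+\tfrac12(x_t^2-x_{t+m_t}^2).$$
We sum the three parts over $t<\tau$.

- The first parts sum to at most $3h(n'/H)(\beta+1)^2\le n'\beta/8$.
- Among the second parts, the last $n'$ contribute at most $n'/2$. Earlier ones exist only if $n'=n$. Each state is visited at most $b+1$ times, so by Lemma 2(a) they contribute at most $7(b+1)n'/\ell^2\le28hn'/(L\ell^2)$.
- By ($*$), $x_\tau=\beta+1$ and $x_t^2\le\beta^2+(2\beta+1)u(s_t)$, the third parts sum to at most $(\beta+\frac12)\big(\sum_{t<n'}u(s_t)-n'\big)$.

Taking expectations and using (10),
$$\mathcal Q_n(x)\le\mathbb En'\Big[\frac{28h}{L\ell^2}+\frac38-\frac\beta8\Big]\le\mathbb En'\Big[\frac{28h}{L\ell^2}-\frac\beta{16}\Big].$$
This is negative for all $n$ once $L\ell^2>43008\,h^2/H$.

If $L=h+1$, that inequality follows from $\ell^2>0.48$ and $h\le c_0H$. Otherwise $L\ge\max\{2,CT/2\}$. Since $T\ge2^\Lambda/\Lambda^2$ whenever $\Lambda\ge2$, we have $\ell\gtrsim\Lambda$ for any $C\ge2$. Then $L\ell^2\gtrsim CT\Lambda^2=Ch^2/H$, and a large $C$ suffices.

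**Case $h>c_0H$: a long cycle with one spike.** Let $L\ge10(h+\Delta)$, and set
$$D(0)=\Delta+1,\qquad D(j)=1\ \ (j\ne0),\qquad d_H=h+\Delta.$$
The rollout from $-i$, for $0\le i<L$, has $\tau=h$ if $i\le h$, and $\tau=\min\{i,h+\Delta\}$ otherwise. For $x$ supported in $[-h,h]$, we claim that
$$L\mathcal Q_n(x)=\sum_{t<h}F_{\min\{n,h-t\}}(x)+\Delta B_n(x),\tag{11}$$
where, with $m=\min\{n,-j\}$,
$$B_n(x)=\sum_{j<0}x(j)\big(x(j)-\gamma^mx(j+m)\big).$$

To see this, sum the second form of (4) over all starts. The terms with $k<h$ are those of the fixed horizon $h$, and they give the first sum in (11). A term with $k\ge h$ can be nonzero only at a state $j\in[-h-1,-1]$. Each such $j$ occurs once for every $k\in\{h,\dots,h+\Delta-1\}$, in a rollout that starts to the left of the support of $x$. These terms therefore total
$$\Delta\sum_{j<0}\big(x(j)-\gamma x(j+1)\big)\sum_{l<n}\gamma^lx(j-l)=\Delta B_n(x).$$

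Now let $R=\min\{h,\lfloor H\rfloor\}$. In the present case, $R\ge c_0H$ and $T\ge c_0h/\log_2^2H$.

Suppose first that $R<3$ or $\ell^2<16C_1$. Then $H$ is bounded by an absolute constant, so $\Delta\ge CT>17h$ for large $C$. Take $x(0)=1$, $x(-1)=\gamma/2$ and $x=0$ elsewhere. Every $F_n(x)$ is at most $1+\gamma^2/4$, and $B_n(x)=-\gamma^2/4$. As $\gamma\ge1/2$, (11) is negative.

Otherwise take $x=g$. Let $n\le R$ and $m=\min\{n,-j\}$. Since $\sum_{j<0}(g(j)^2-g(j+m)^2)=-n$ and $(1-g)^2\le1-g$,
$$\sum_{j<0}g(j)\big(g(j)-g(j+m)\big)=\frac12\sum_{j<0}\big(g(j)-g(j+m)\big)^2-\frac n2\le\frac12\sum_{j<-n}\big(g(j)-g(j+n)\big)^2-\frac{G_n}2.$$
Using $\gamma^m\ge\gamma^n\ge\gamma^H\ge1/4$ and (7), we obtain $B_n(g)\le F_n(g)-G_n/8$. For $n>R$, we have $B_n(g)=B_R(g)$ and $G_n=G_R$.

As $G_n$ is positive and nondecreasing, Lemma 2(b) and (11) give, for all $n$,
$$L\mathcal Q_n(g)\le G_n\Big[\frac{C_1(h+\Delta)}{\ell^2}-\frac\Delta8\Big]\le G_n\Big[\frac{C_1h}{\ell^2}-\frac\Delta{16}\Big].$$
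Finally, $\ell\gtrsim\log H$, so $T\gtrsim h/\ell^2$. The bracket is thus negative for large $C$. ∎

### 4) Inexact models

In either construction, let the model advance with probability $e^{-\varepsilon D(s)}$ and otherwise stay in place. Its true error is $D_{KL}(P\|P_m)(s)=\varepsilon D(s)$. Apply (1) to this error with budget $\varepsilon d_H$. The horizons are bounded uniformly in $\varepsilon$, and the law of the rollout converges to the one above as $\varepsilon\to0$. Only finitely many forms $\mathcal Q_n$ are distinct, so all $\mathcal Q_n(x)$ remain negative for small $\varepsilon$. The horizon lies in $[h,h+\Delta]$ with probability tending to one.

## APPENDIX B: PROOF OF BOUNDARY 2

### 1) Preliminaries

Extend the stationary trajectory to negative times, and let $y_k=\sum_{l\ge0}q^lx_{k-l}$. Then
$$x_k=y_k-qy_{k-1},\qquad\delta_k=(1+\gamma q)y_k-qy_{k-1}-\gamma y_{k+1}.\tag{12}$$
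By (4), the quadratic form that Lemma 1 associates with the mixed loss is
$$\mathcal Q^\alpha=\alpha\,\mathbb Ey_0\delta_0+\frac{1-\alpha}{\mathbb E\tau}\mathcal Q,\qquad\mathcal Q=\mathbb E\sum_{k<\tau}(y_k-q^{k+1}y_{-1})\delta_k.$$
Let $2p_\pm=1+\gamma q\pm\sqrt{(1-\gamma^2)(1-q^2)}$, so that $4p_+p_-=(\gamma+q)^2$. The left side of (3) is increasing and unbounded for $K\ge1$, and is below $2p_+$ at $K=1$. Hence $K_\lambda$ is well defined.

### 2) Stability below the threshold

Fix $K\in(1,K_\lambda)$ and suppose $1+(1-\alpha)\Delta/h\le K$. Constants in this step depend only on $\gamma$, $\lambda$ and $K$.

Launch a rollout at every time of the stationary trajectory, following that trajectory and using independent randomization for the rule. Let $w_k$ count the rollouts that contain the transition at time $k$. Then $h\le w_k\le h+\Delta$ and $w_{k+1}\le w_k+1$. By stationarity, $\mathcal Q=\mathbb Ew_0y_0\delta_0+O(X^2)$. Put
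$$v_k=\frac{\alpha\mathbb E\tau+(1-\alpha)w_k}{\alpha\mathbb E\tau+(1-\alpha)h}.$$
The denominator is at least $h$. Hence $1\le v_k\le K$ and $v_{k+1}\le v_k+1/h$, and $\mathcal Q^\alpha$ is a positive multiple of $\mathbb Ev_0y_0\delta_0+O(X^2/h)$.

Choose $p\in(p_-,p_+)$ with $2p\sqrt K>\gamma K+q$, which is possible because $K<K_\lambda$. Let $p'=1+\gamma q-p$, so that $4pp'>(\gamma+q)^2$. Let $f$ be the affine function with $f(1)=p$ and $f(K)=Kp'$. By (12) and stationarity,
$$\mathbb Ev_0y_0\delta_0=\mathbb E\Big[\big((1+\gamma q)v_0-f(v_0)\big)y_0^2-(\gamma v_0+qv_1)y_0y_1+f(v_1)y_1^2\Big].$$
The bracket is affine in $(v_0,v_1)$. At $(1,1)$, $(K,K)$ and $(K,1)$ it equals, respectively,
$$p'y_0^2-(\gamma+q)y_0y_1+py_1^2,$$
$$K\big[py_0^2-(\gamma+q)y_0y_1+p'y_1^2\big],$$
$$Kpy_0^2-(\gamma K+q)y_0y_1+py_1^2.$$
All three forms are positive definite, so the bracket is uniformly positive definite on the triangle with these vertices. The point $(v_0,v_1)$ always lies within $1/h$ of this triangle, and $X^2\le4\mathbb Ey_0^2$. Thus $\mathcal Q^\alpha$ is positive definite for all large $h$, uniformly over chains and rules.

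### 3) Divergence above the threshold

Let $\Delta=\lceil\kappa h\rceil$, where $K:=1+(1-\alpha)\kappa>K_\lambda$. For large $h$, use the one-spike cycle with $L=h^2$, but set $D=(h+\Delta)/h$ at distance more than $3(h+\Delta)$ from 0. The range is still $(h,\Delta)$. Rollouts that meet $[-h,h]$ are unchanged, so (11) still holds. Moreover, $\mathbb E\tau/h\to1$.

Fix a finitely supported $y$ on $\mathbb Z$, and take the feature $x(j)=y(j)-qy(j-1)$. Let $v_j=K$ for $j<0$ and $v_j=1$ otherwise. Averaging (11) over $\omega$ and using (12), we find as $h\to\infty$ that
$$L\mathcal Q^\alpha(x)\to\sum_jv_jy(j)\big(x(j)-\gamma x(j+1)\big)=\sum_j\Big[(1+\gamma q)v_jy(j)^2-(\gamma v_j+qv_{j+1})y(j)y(j+1)\Big].$$

Let $\rho=(\gamma+q)/(2p_+)<1$. Consider $y(j)=\rho^{-1-j}$ for $j<0$ and $y(j)=\sqrt K\rho^j$ for $j\ge0$. Since
$$\frac{1+\gamma q-(\gamma+q)\rho}{1-\rho^2}=\frac{p_+-p_-}{1-p_-/p_+}=p_+,$$
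each half-line contributes $Kp_+$ to the last sum. The link between $-1$ and $0$ contributes $-(\gamma K+q)\sqrt K$. The total is negative because $K>K_\lambda$, and it stays negative when $y$ is truncated to a large finite interval. Hence $\mathcal Q^\alpha(x)<0$ for all large $h$. Together with step 2, this proves the limit.

### 4) The best $\lambda$

With $\sigma=\sqrt{K_\lambda}$, equation (3) reads
$$\gamma\sigma-1=q(\gamma-1/\sigma)+\sqrt{1-q^2}\sqrt{1-\gamma^2}.$$
By Cauchy–Schwarz, $(\gamma\sigma-1)^2(1-\sigma^{-2})\le1-\gamma^2$. The left side increases from zero on $\sigma\ge1/\gamma$, so $\sigma\le r$. Substitution shows that $\sigma=r$ for $q=1/r<\gamma$.

As $H\to\infty$, the equation for $r$ forces $r\to1$ and $(r-1)^3\gtrsim1/H$. Then $\gamma r-1\sim r-1$, so $2(r-1)^3\sim2/H$ and $r^2-1\sim2H^{-1/3}$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

We use the suspension construction of ergodic theory, with accumulated uncertainty as the clock. On a two-sided stationary trajectory, set $A_0=0$, $A_{t+1}=A_t+D(s_t)$ and $I_t=[A_t,A_{t+1})$. These intervals partition $\mathbb R$. Write $\mathbb E_d$ for the stationary expectation and $\mathbb E$ for that of the modified scheme.

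The scheme picks $a=(1-U)D(s_0)\in I_0$ and stops at the $\tau$ with $a+d_H\in I_\tau$. Its expectation is $\mathbb E[\,\cdot\,]=\bar D^{-1}\mathbb E_d\int_{I_0}(\cdot)\,da$. For any function $f$, shifting the $t$-th term below by $t$ steps gives
$$\bar D\,\mathbb Ef(s_\tau)=\sum_{t\ge0}\mathbb E_d\big[|(I_0+d_H)\cap I_t|\,f(s_t)\big]=\sum_{t\ge0}\mathbb E_d\big[|(I_{-t}+d_H)\cap I_0|\,f(s_0)\big]=\mathbb E_d[Df].$$
Thus $s_\tau$ and $s_0$ have the same law. The same shift gives
$$\bar D\,\mathbb E\sum_{t<\tau}f(s_t)=\sum_{t\ge0}\mathbb E_d\big[|\{a\in I_{-t}:a+d_H\ge A_1\}|\,f(s_0)\big]=d_H\,\mathbb E_df.$$
Taking $f=1$ and $f=D$ yields the two means. The pathwise bound holds because only part of $D(s_0)$ goes uncharged.

For stability, let $q=\gamma\lambda$. The regression weights are $\mu_0=1/(1-q)$ and $\mu_t=1$ for $t\ge1$. In the target at time $t$, the coefficient $b_{tk}$ of $V(s_k)$ is $(\gamma-q)q^{k-t-1}$ for $t<k<\tau$, and $\gamma q^{\tau-t-1}$ for $k=\tau$. By (2), $\sum_kb_{tk}\le\gamma$.

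Since $\sum_{t<k}\mu_tq^{k-t-1}=\mu_0$ for all $k\ge1$,
$$\sum_t\mu_tb_{tk}=\frac{\gamma-q}{1-q}\le\gamma\quad(0<k<\tau),\qquad\sum_t\mu_tb_{t\tau}=\gamma\mu_0.$$
Using $2x_tx_k\le x_t^2+x_k^2$ and $\mathbb Ex_\tau^2=\mathbb Ex_0^2$, we conclude that
$$\mathbb E\sum_{t<k\le\tau}\mu_tb_{tk}x_tx_k\le\gamma\,\mathbb E\sum_{t<\tau}\mu_tx_t^2.$$
The weighted form $\mathcal Q$ is therefore positive definite, and Lemma 1 applies. ∎
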